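# Exact Limits on the Redistribution of Social Influence by Constraints in Nonlinear Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In projection-constrained nonlinear opinion dynamics, the agents' private constraints determine whose inputs the group responds to when it leaves neutrality. We determine how far this redistribution of influence can go, for constraints of arbitrary rank on connected undirected networks. With enough options (five suffice on planar networks), the attainable influence distributions are exactly the diagonals of the unit-trace positive semidefinite signed Laplacians of the graph. The largest share of one agent is then $\vartheta/(1+\vartheta)$, where $\vartheta$ is the Lovász number of the complement of its neighborhood graph. With only $m$ options, there is a threshold at degree $4m^2$, which is asymptotically sharp as $m\to\infty$. Below it, every network admits constraints that give all influence to a bounded number of agents. Above it, on almost every large regular network of fixed degree, no constraints can give a vanishing fraction of the agents a nonvanishing share. On random regular networks we also compute the large-degree limit of a given agent's maximal share across this transition.

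## I. Introduction

A group benefits from distributed information only if its decision depends on many of its members. A robot team that responds to a few sensors inherits their errors, and the same holds for a society that responds to a few individuals. In linear averaging models, a growing group aggregates information correctly precisely when the largest individual influence tends to zero [1]. In this paper we ask how unequal the agents' private constraints can make their influence, and which networks prevent such inequality.

Nonlinear Opinion Dynamics (NOD) describes a collective decision as a bifurcation from a neutral state [2], [3]; large unconstrained networks are studied in [4]. Thota and Bizyaeva [5] confined each agent's opinions to a private subspace. They showed that rank-one constraints turn the communication graph into an effective signed graph, whose leading eigenvector weighs the agents' inputs. They computed this eigenvector on stars, and to first order on regular graphs with one heterogeneous agent. They left open the critical eigenspaces and input sensitivities produced by constraints of higher rank.

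Several related results concern weighted graphs. Nonsymmetric positive weights can produce any positive centrality vector on a strongly connected graph [6], whereas a squared entry of the unit Perron vector of an undirected graph is at most $1/2$ [7]. Null vectors of correlation matrices [8] correspond to the complete-graph case of our problem. Constraints that cancel edges are related to Lovász's orthogonal representations [9]. The dimension needed to make all neighbors orthogonal is known up to constants for random graphs of polynomially growing degree [10]. At fixed degree $D$, the Lovász number gives a lower bound of only about $\sqrt D/2$ [11]. We need a quantitative bound at fixed degree, valid for all constraints simultaneously.

We make three contributions. First, we find the generic dimension of the critical eigenspace for every assignment of ranks. Second, given enough options, we characterize the attainable influence distributions on every graph, for critical eigenspaces of every dimension. This yields the exact maximal share of each agent. Third, for a large number $m$ of options, we prove that degree $(4+o(1))m^2$ is necessary on every large network, and sufficient on almost every large regular one, to keep influence spread out under all constraints. Throughout, as in [5], influence is measured at the bifurcation where neutrality loses stability.

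Section II collects notation and known results. Section III contains the theorems and proofs. Section IV works out examples, and Section V discusses limitations and open questions.

## II. Notation and Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple, connected, undirected graph on $n\ge2$ nodes, with adjacency matrix $A=(a_{ij})$, spectral radius $\rho$ and maximum degree $\Delta\ge\rho$. For a node set $T$, $\mathbf 1_T$ is its indicator vector, $A_T$ is the adjacency matrix it induces, and $\rho(T)$ is the spectral radius of $A_T$. Norms are Euclidean, $e_1,e_2,\dots$ are coordinate vectors, and logarithms are natural.

A proper coloring is *acyclic* if any two color classes induce a forest. The least number of colors in such a coloring is $\chi_a(\mathcal G)$. It equals 2 for trees, is at most 5 for planar graphs [12], and is always $O(\Delta^{4/3})$ [13].

For a graph $H$, the Lovász number of its complement is [9, Theorem 5]

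$$\bar\vartheta(H)=\max\sum_{j\in H}(\xi^Tq_j)^2. \tag{1}$$

The maximum is over unit vectors $\xi,q_j$ with $q_j\perp q_k$ whenever $j\ne k$ are nonadjacent in $H$. It lies between the clique number and the chromatic number of $H$.

Unit vectors $p_1,\dots,p_n\in\mathbb R^m$ satisfy the Welch bound [14]

$$\sum_{i,j}(p_i^Tp_j)^2\ge n^2/m. \tag{2}$$

We write $\mathcal G_{n,D}$ for a uniformly random $D$-regular graph. An event holds *a.a.s.* if its probability tends to 1 as $n\to\infty$ with $D$ fixed and $nD$ even.

**Lemma II.1** ([15]–[17]). *Fix $D\ge3$.*

1. *Give each node $D$ half-edges and pair all half-edges uniformly at random. The resulting graph is simple with probability bounded away from zero, and conditioned on this it is distributed as $\mathcal G_{n,D}$.*
2. *A ball of fixed radius around a given node of $\mathcal G_{n,D}$ a.a.s. induces a tree.*
3. *A.a.s. all eigenvalues of $\mathcal G_{n,D}$ except the largest have modulus at most $2\sqrt D$. In particular, the graph is connected.*

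**Lemma II.2** ([18], [19, Lemma 3]). *Form a tree from the nonbacktracking walks of length at most $R$ that start at a node $i$, joining each walk to its one-step extensions. Its spectral radius is at most that of the ball of radius $R$ around $i$.*

**Lemma II.3** (cf. [20]). *For every integer $q\ge1$, $\mathcal V$ has a partition into $q$ possibly empty classes $T$ with $\rho(T)\le\rho/q$.*

*Proof.* Let $v>0$ be the Perron vector of $A$. Choose a partition minimizing the sum of $v_iv_j$ over edges within classes. Moving one node cannot decrease this sum, so $\sum_{j\in T}a_{ij}v_j\le\rho v_i/q$ for $i\in T$. Since $v>0$, this gives $\rho(T)\le\rho/q$. ∎

## III. Influence in Projection-Constrained NOD

Consider $n$ agents and $m$ options. The opinion $Z_i$ of agent $i$ lies in a nonzero subspace $V_i\subseteq\mathbb R^m$ with orthogonal projection $P_i$. On $V=V_1\times\dots\times V_n$, the model of [5] is

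$$\dot Z_i=P_i\Big[-dZ_i+S\Big(u\Big(\alpha Z_i+\gamma\sum_ka_{ik}Z_k\Big)\Big)+b_i\Big]. \tag{3}$$

Here $d,u,\alpha,\gamma>0$ and $b_i\in\mathbb R^m$ is an input. The saturation $S$ acts entrywise. It is smooth, bounded and odd, with $S'(0)=1$, $S'''(0)<0$, and $S''(z)<0$ for $z>0$.

For $b=0$, the Jacobian at the origin is $J=(u\alpha-d)I+u\gamma A'$, where

$$(A'x)_i=P_i\sum_ka_{ik}x_k,\qquad x\in V.$$

The operator $A'$ is symmetric and has trace zero. We always exclude the case $A'=0$, in which all neighbors have orthogonal constraints. The largest eigenvalue $\lambda$ of $A'$ is then positive, and neutrality loses stability at $u^*=d/(\alpha+\gamma\lambda)$. We call $E=\ker(A'-\lambda I)$ the *critical eigenspace* and its unit vectors *critical modes*.

Let the columns of $X$ be $r$ orthonormal critical modes, and let $X_i\in\mathbb R^{m\times r}$ be the block of agent $i$. For $u<u^*$, the linearized steady-state response along these modes is

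$$X^TZ=\frac{\sum_iX_i^Tb_i}{(\alpha+\gamma\lambda)(u^*-u)}.$$

If the inputs are independent with identity covariance, agent $i$ contributes the covariance $\Omega_i=X_i^TX_i$ to the numerator, and $\sum_i\Omega_i=I_r$. We call $\Omega_i$ its *influence matrix*.

For a single mode $x$, this is the *share* $\omega_i=\|x_i\|^2$, and we write $\omega(T)=\sum_{i\in T}\omega_i$. Under rank-one constraints with $\lambda$ simple, $\omega_i$ is the square of the normalized effective centrality of [5].

### A. Critical eigenspaces under constraints of any rank

For generic constraints, either influence is not redistributed at all or the critical mode is unique up to sign.

**Theorem III.1** (Generic Critical Dimension). *Let $V_\cap=\bigcap_iV_i$, and let $v$ be the unit Perron vector of $A$.*

1. *If $V_\cap\ne0$, then $E=v\otimes V_\cap$, and every critical mode has $\omega_i=v_i^2$.*
2. *Fix the dimensions of the $V_i$, and put $c=\sum_i(m-\dim V_i)$. For an open dense set of constraints with these dimensions, $\dim E=\max\{1,m-c\}$.*

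*Proof.* The Rayleigh quotient of $A\otimes I$ is at most $\rho$, with equality exactly on $v\otimes\mathbb R^m$. This subspace meets $V$ in $v\otimes V_\cap$, which proves part 1.

Let $U$ be the set of nodes at which some critical mode is nonzero. The dimension of $E$ is upper semicontinuous. Where it is locally constant, $E$ varies smoothly and $U$ can only grow under small perturbations. Hence, on an open dense set, both $\dim E$ and $U$ are locally constant and $\dim V_\cap=\max\{0,m-c\}$. By part 1, it suffices to show that $V_\cap\ne0$ at any point of this set where $\dim E\ge2$.

Fix $i\in U$, $p\in V_i$ and $q\perp V_i$. Rotate $V_i$ by $\exp(t(qp^T-pq^T))$, and pull the quadratic form of $A'$ back to $V$. Its derivative at $t=0$ is

$$2(p^Tx_i)(q^Ty_i),\qquad y_i=\sum_ka_{ik}x_k.$$

Since the eigenvalue does not split, this derivative is a multiple of $\|x\|^2$ on $E$. A product of linear forms vanishes at some nonzero vector of $E$, so the multiple is zero. We can choose $p$ so that the first factor is not identically zero on $E$. Thus $y_i\in V_i$, and therefore $y_i=\lambda x_i$, for all $x\in E$. Extending vectors by zero outside $U$, we obtain

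$$E\subseteq F:=\ker(A_U-\lambda I)\otimes\mathbb R^m.$$

The same argument applies at nearby constraints. As $A_U$ has finitely many eigenvalues, $\lambda$ and $F$ are locally constant.

Continue $x\in E$ smoothly to a critical eigenvector $x(t)$ along the rotation. Then $\dot x(0)\in F$, $(I-P_i)\dot x_i(0)=(p^Tx_i)q$, and $(I-P_j)\dot x_j(0)=0$ for $j\ne i$. So $F$ projects onto $\prod_{i\in U}V_i^\perp$. If $A_U\otimes I$ had an eigenvector $z$ with eigenvalue above $\lambda$, we could find $f\in F$ with $z+f\in V$. Since $z$ and $f$ lie in orthogonal eigenspaces, the Rayleigh quotient of $z+f$ would exceed $\lambda$, which is impossible. Hence $\lambda=\rho(U)$.

Take a connected component $T$ of $U$ and a critical mode that is nonzero on it. By the Perron–Frobenius theorem, its restriction to $T$ is $v_T\otimes\xi$, with $v_T>0$ and $0\ne\xi\in\bigcap_{i\in T}V_i$. This restriction has Rayleigh quotient $\lambda$, so it lies in $E$.

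Suppose $j\notin T$ is adjacent to $T$. Since $\lambda$ is locally constant, $v_T\otimes\xi$ stays in $E$ when $V_j$ is perturbed. The eigenvalue equation at $j$ then makes $\xi$ orthogonal to every subspace near $V_j$, which is impossible. Thus $T=\mathcal V$ and $\xi\in V_\cap$. ∎

### B. Attainable influence distributions

Consider symmetric matrices $L$ with $r\times r$ blocks $L_{ij}$ such that

$$L\succeq0,\qquad\sum_jL_{ij}=0\ \text{ for all }i,\qquad\sum_iL_{ii}=I_r, \tag{4}$$

and $L_{ij}=0$ for distinct nonadjacent $i,j$. Let $\mathcal K_r(\mathcal G)$ be the set of their block diagonals $(L_{11},\dots,L_{nn})$. This set is compact and convex. For $r=1$, the matrices $L$ are the unit-trace positive semidefinite Laplacians of $\mathcal G$ with edge weights of either sign.

**Lemma III.2** (Prescribed Alignments). *Let $m\ge r\chi_a(\mathcal G)$, and let $\chi$ be an acyclic coloring with $\chi_a(\mathcal G)$ colors. Let $C_a\in\mathbb R^{m\times r}$ consist of the $a$th group of $r$ coordinate vectors. Given $r\times r$ matrices $W_{ij}=W_{ji}^T$ on the edges, for all small $\tau>0$ there are $Q_i\in\mathbb R^{m\times r}$ with*

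$$Q_i^TQ_i=I_r,\qquad Q_i^TQ_j=\tau W_{ij}\quad(ij\in\mathcal E),$$

*and $Q_i\to C_{\chi(i)}$ as $\tau\to0$.*

*Proof.* Orient the edges, and consider the map $(Q_i)\mapsto(Q_i^TQ_j)_{ij\in\mathcal E}$ on tuples of matrices with orthonormal columns. It vanishes at $Q_i=C_{\chi(i)}$. In the tangent direction $\dot Q_i=\sum_{a\ne\chi(i)}C_aB_{ia}$, its derivative on the edge $ij$ is

$$B_{i,\chi(j)}^T+B_{j,\chi(i)}.$$

Different pairs of colors involve disjoint sets of unknowns. Each pair induces a forest with one unknown per node, so any edge values can be obtained by solving outward from a root in each tree. The derivative is therefore onto, and the implicit function theorem applies. ∎

**Theorem III.3** (Attainable Influence).

1. *For any $m$ and any constraints, the influence matrices of any $r$ orthonormal critical modes form an element of $\mathcal K_r(\mathcal G)$.*
2. *If $m\ge r\chi_a(\mathcal G)$, every element of $\mathcal K_r(\mathcal G)$ arises in this way from rank-$r$ constraints. Every element of its relative interior arises with $\dim E=r$.*
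3. *The constraints in part 2 can be chosen so that, for $b=0$, neutrality is globally asymptotically stable in (3) for $u\le u^*$, and all trajectories satisfy $\limsup_{t\to\infty}\|Z\|=O(\sqrt{u-u^*})$ as $u\downarrow u^*$. When $\dim E=1$, the bifurcation is then a supercritical pitchfork.*

*Proof.* *Part 1.* Define

$$L_{ii}=X_i^TX_i,\qquad L_{ij}=-\lambda^{-1}a_{ij}X_i^TX_j\quad(i\ne j). \tag{5}$$

Multiplying $\lambda X_i=P_i\sum_ja_{ij}X_j$ by $X_i^T$ shows that the block row sums vanish. For $\xi=(\xi_i)\in\mathbb R^{nr}$, put $z_i=X_i\xi_i\in V_i$. Then

$$\xi^TL\xi=\|z\|^2-\lambda^{-1}z^TA'z\ge0,$$

so $L$ satisfies (4).

*Part 2.* Given $L$, let $H_i=L_{ii}^{1/2}$, with pseudoinverse $H_i^\dagger$, and let $H=\operatorname{diag}(H_i)$. Define $M_{ii}=I_r$ and $M_{ij}=H_i^\dagger L_{ij}H_j^\dagger$ for $i\ne j$. Then $M\succeq H^\dagger LH^\dagger\succeq0$.

Because $L\succeq0$, the range of $L_{ij}$ lies in that of $L_{ii}$, so $HMH=L$. The matrix $Y$ formed by stacking the $H_i$ satisfies $Y^TY=I_r$ and $Y^TMY=\sum_{i,j}L_{ij}=0$. Hence $MY=0$.

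The matrix $W=I-M$ is supported on the edges, has largest eigenvalue 1, and satisfies $WY=Y$. Take $Q_i$ from Lemma III.2 and put $P_i=Q_iQ_i^T$. In the bases $Q_i$, the operator $A'$ is $\tau W$. Thus $X_i=Q_iH_i$ defines $r$ orthonormal critical modes, with $\Omega_i=L_{ii}$.

Let $L^0$ be the ordinary graph Laplacian, divided by $2|\mathcal E|$ and tensored with $I_r$. A relative interior point of $\mathcal K_r(\mathcal G)$ is the block diagonal of $L=(1-s)L^1+sL^0$, for some admissible $L^1$ and $s\in(0,1)$. This $L$ has nullity $r$ and invertible diagonal blocks. So $M$ has nullity $r$, and $\dim E=r$.

*Part 3.* Since $S$ is bounded, all trajectories enter and remain in a ball $\|Z\|\le R_0$ that does not depend on $u$ or on the constraints. Write $S(z)=z-z^3g(z)$, where $g$ is continuous and positive. With $h_i=\alpha Z_i+\gamma\sum_ka_{ik}Z_k$,

$$\tfrac12\tfrac{d}{dt}\|Z\|^2=Z^TJZ-u^3\sum_{i,j}Z_{ij}h_{ij}^3\,g(uh_{ij}). \tag{6}$$

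Write $Z_i=Q_iy_i$. The last sum, divided by $\|y\|^4$, is a continuous function of $(Q,\ y/\|y\|,\ u\|y\|)$, including at $u\|y\|=0$. At $Q_i=C_{\chi(i)}$, neighbors use disjoint coordinates. There $h_{ij}=\alpha Z_{ij}$ whenever $Z_{ij}\ne0$, so the function is positive. By compactness, there is $c_0>0$ such that for small $\tau$, $u\le2d/\alpha$ and $\|Z\|\le R_0$,

$$\tfrac12\tfrac{d}{dt}\|Z\|^2\le(\alpha+\gamma\lambda)(u-u^*)\|Z\|^2-c_0u^3\|Z\|^4.$$

Since $u^*<d/\alpha$, both global claims follow. Letting $Z\to0$ along a critical mode shows that $\sum_{i,j}Z_{ij}h_{ij}^3>0$ on that mode. When $\dim E=1$, this is the condition for a supercritical pitchfork in [5, Theorem III.3]. ∎

We can now maximize the share of a single agent.

**Theorem III.4** (Maximal Share of an Agent). *Let $\vartheta_i$ be the value of (1) for the graph induced on the neighbors of $i$. For any $m$, any constraints and any critical mode,*

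$$\omega_i\le\frac{\vartheta_i}{1+\vartheta_i}.$$

*If $m\ge\chi_a(\mathcal G)$, rank-one constraints attain this bound. They also approach it with a simple critical eigenvalue and a supercritical pitchfork.*

*Proof.* Write $L$ in (5) as the Gram matrix of vectors $\sqrt{\omega_j}\,q_j$, with $\|q_j\|=1$. When $\omega_j=0$, take $q_j$ in a new orthogonal direction. Nonadjacent nodes have orthogonal vectors, and $L\mathbf 1=0$ gives $\sum_j\sqrt{\omega_j}\,q_j=0$. Taking the inner product with $q_i$ and applying Cauchy–Schwarz and (1), we get

$$\omega_i=\Big(\sum_{j}a_{ij}\sqrt{\omega_j}\,q_i^Tq_j\Big)^2\le(1-\omega_i)\vartheta_i.$$

Conversely, let $\xi$ and $(q_j)$ attain (1). Optimality of $\xi$ gives $\sum_j(\xi^Tq_j)q_j=\vartheta_i\xi$. Assign the vector $-\vartheta_i\xi$ to node $i$, the vector $(\xi^Tq_j)q_j$ to each neighbor $j$, and zero to every other node. Their Gram matrix vanishes on nonedges, has zero row sums, and has trace $\vartheta_i^2+\vartheta_i$. After normalization, its $i$th diagonal entry is $\vartheta_i/(1+\vartheta_i)$. Apply Theorem III.3 to this point and to nearby relative interior points. ∎

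Thus, given enough options, an agent can outweigh all the others combined if and only if it lies on a triangle.

Nonnegative edge weights correspond to matrices $L$ with nonpositive off-diagonal entries. Their diagonals form the polytope $\mathcal P(\mathcal G)=\operatorname{conv}\{(e_i+e_j)/2:ij\in\mathcal E\}$. The next result identifies when constraints can do more.

**Proposition III.5** (Comparison with Nonnegative Weights). *$\mathcal K_1(\mathcal G)=\mathcal P(\mathcal G)$ if and only if $\mathcal G$ is bipartite.*

*Proof.* Let $\mathcal G$ be bipartite and let $\omega\in\mathcal K_1(\mathcal G)$ be the diagonal of $L$. The zero row sums give each side share $1/2$. For a subset $T$ of one side, with neighbor set $N(T)$,

$$\omega(N(T))-\omega(T)=\mathbf 1_{T\cup N(T)}^TL\,\mathbf 1_{T\cup N(T)}\ge0.$$

By the weighted form of Hall's theorem, there are nonnegative edge weights whose sum at each node $i$ is $\omega_i$. Hence $\omega\in\mathcal P(\mathcal G)$.

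Otherwise, build a set $T$ by starting with one node and adding nodes at distance exactly two from the current set for as long as possible. Then $T$ is independent, and the edges leaving it form a connected spanning subgraph. Since $\mathcal G$ is not bipartite, some edge avoids $T$. Give that edge a small negative weight, the edges leaving $T$ weight 1, and all other edges weight 0. The Laplacian is positive semidefinite, and after normalization $\omega(T)>1/2$. No point of $\mathcal P(\mathcal G)$ gives an independent set more than $1/2$. ∎

### C. A degree threshold for the concentration of influence

The construction above makes all neighbors nearly orthogonal. With few options this may be impossible, and the unavoidable alignment can keep influence spread out.

Choose unit vectors $p_i\in V_i$ and put $t_{ij}=p_i^Tp_j$. The $m$ test vectors $z^{(a)}\in V$ given by $z_i^{(a)}=(e_a^Tp_i)p_i$ have total squared norm $n$. Summing their Rayleigh inequalities gives

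$$\lambda\ge\frac1n\sum_{i,j}a_{ij}t_{ij}^2. \tag{7}$$

The main step is to show that the Welch bound nearly survives when the sum is restricted to the edges of a sparse random graph. For an array $f=(f_{ij})$, write

$$\langle f\rangle_{\mathcal G}=\frac1n\sum_{i,j}a_{ij}f_{ij},\qquad\langle f\rangle_{\rm all}=\frac D{n^2}\sum_{i,j}f_{ij}.$$

On a $D$-regular graph, both sums have total weight $D$. The proof uses random hyperplane rounding [21] with a different precision at each scale, in the spirit of restricted isometry arguments such as [22].

**Lemma III.6** (Welch Bound along Random Edges). *There is an absolute constant $C$ with the following property. Fix $D\ge3$ and $0<\delta<1/3$. A.a.s. on $\mathcal G_{n,D}$, every family of unit vectors $p_1,\dots,p_n$, in every dimension, satisfies*

$$\langle t^2\rangle_{\mathcal G}\ge(1-3\delta)\langle t^2\rangle_{\rm all}-C\delta^{-3}\log^2D.$$

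*Consequently, a.a.s., for every $m$ and all constraints in $\mathbb R^m$,*

$$\lambda\ge(1-3\delta)\frac Dm-C\delta^{-3}\log^2D. \tag{8}$$

*Proof.* *Step 1: finitely many labels.* Fix a set $\Sigma$ of $M$ labels. We claim that a.a.s., for every labeling $\ell:\mathcal V\to\Sigma$ and every symmetric $h:\Sigma^2\to\{0,1\}$,

$$\langle h(\ell_i,\ell_j)\rangle_{\mathcal G}\ge(1-\delta)\langle h(\ell_i,\ell_j)\rangle_{\rm all}-\frac2\delta(1+\log M). \tag{9}$$

Fix $\ell$ and $h$, and let $\nu$ be the empirical distribution of the labels. Generate the random pairing by listing the $nD$ half-edges in random order and pairing consecutive ones. The label sequence has the law of $nD$ independent samples from $\nu$, conditioned on having empirical distribution $\nu$. The conditioning event has probability at least $(nD+1)^{-M}$ [23, Section 11.1].

Before conditioning, the number $N$ of pairs with $h=1$ is binomial with mean $\mu=\frac n2\langle h\rangle_{\rm all}$. Hence

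$$\mathbb E\,e^{-\delta N}\le e^{-(1-e^{-\delta})\mu}\le e^{-\delta(1-\delta)\mu}.$$

By Markov's inequality, $N\le(1-\delta)\mu-n(1+\log M)/\delta$ has probability at most $e^{-n}M^{-n}$. In the pairing, $N=\frac n2\langle h\rangle_{\mathcal G}$. A union bound over $\ell$ and $h$ shows that (9) fails with probability at most $2^{M^2}(nD+1)^Me^{-n}$, which tends to zero. Lemma II.1 transfers the claim to $\mathcal G_{n,D}$.

*Step 2: one scale.* For $D^{-1/2}\le s\le(1+\delta)^{-1}$, put $k=\lceil20(\delta s)^{-2}\log D\rceil$. Only finitely many $k$ occur, so a.a.s. (9) holds for all the sets $\Sigma=\{\pm1\}^k$. Fix such a graph, any unit vectors $p_i$, and any such $s$.

Let $\Gamma$ have $k$ independent standard Gaussian rows, and put $\ell_i=\operatorname{sign}(\Gamma p_i)$. Then $\ell_i^T\ell_j/k$ is an average of $k$ independent signs with mean $\frac2\pi\arcsin t_{ij}$. Set $h(\ell_i,\ell_j)=1$ exactly when

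$$|\ell_i^T\ell_j|/k\ge\tfrac2\pi\arcsin s+\delta s/\pi.$$

By Hoeffding's inequality, a deviation of at least $\delta s/\pi$ from the mean has probability at most $2e^{-k\delta^2s^2/(2\pi^2)}\le2/D$. Since $\arcsin$ has derivative at least 1,

$$1_{\{|t_{ij}|\ge(1+\delta)s\}}-\tfrac2D\le\mathbb E_\Gamma\, h(\ell_i,\ell_j)\le1_{\{|t_{ij}|>s\}}+\tfrac2D.$$

Inequality (9) holds for every $\Gamma$. Averaging it gives, with an absolute constant $C_1$,

$$\langle1_{\{|t|>s\}}\rangle_{\mathcal G}\ge(1-\delta)\langle1_{\{|t|\ge(1+\delta)s\}}\rangle_{\rm all}-C_1\delta^{-3}s^{-2}\log D.$$

*Step 3: all scales.* Integrate against $2s\,ds$ over the range of $s$. This yields

$$\langle t^2\rangle_{\mathcal G}\ge(1-\delta)\Big\langle\frac{t^2}{(1+\delta)^2}-\frac1D\Big\rangle_{\rm all}-C_1\delta^{-3}\log^2D.$$

The first claim follows because $(1-\delta)/(1+\delta)^2\ge1-3\delta$. Combining it with (2) and (7) gives (8). ∎

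A critical eigenvalue above the nontrivial spectrum of $A$ forces influence to spread.

**Lemma III.7** (Spreading of Influence). *Let $\mathcal G$ be $D$-regular, with all eigenvalues except the largest of modulus at most $\sigma$. If $\lambda\ge\beta\sigma$ with $\beta>1$, then every critical mode and every node set $T$ satisfy*

$$\omega(T)\le4\beta^2(|T|/n)^\eta,\qquad\eta=\frac{\log\beta}{\log(D/\sigma)}.$$

*Proof.* Note that $\sigma<\lambda\le D$. The unit vector $f_i=\|x_i\|$ satisfies $\lambda f\le Af$ entrywise, so $\lambda^kf\le A^kf$ for all $k\ge0$. Put $s=|T|/n>0$. Splitting $f$ into its constant part and the remainder gives

$$\lambda^k\sqrt{\omega(T)}\le D^k\sqrt s+\sigma^k.$$

Take $k=\lfloor\log(1/s)/(2\log(D/\sigma))\rfloor$. Then $D^k\sqrt s\le\sigma^k$, so $\omega(T)\le4\beta^{-2k}\le4\beta^2s^\eta$. ∎

For the opposite direction we need a small set with large spectral radius. We adapt the test function of [19], replacing its Markov chain by the maximal-entropy random walk.

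**Lemma III.8** (Spectral Radius of a Ball). *For every integer $R\ge1$, some ball $B$ of radius $R$ satisfies*

$$\rho(B)\ge\frac{2R}{R+1}\sqrt\rho\,\Big(1-\frac{2R\Delta}{\rho^2}\Big).$$

*Proof.* Let $v$ be the unit Perron vector of $A$. Let $(I_k)$ be the stationary reversible chain with transition probabilities $a_{ij}v_j/(\rho v_i)$ and stationary law $v_i^2$. A walk $(i_0,\dots,i_k)$ has probability $v_{i_0}v_{i_k}\rho^{-k}$, and

$$\Pr(I_{k+2}=I_k)=\sum_iv_i^2\deg(i)/\rho^2\le\Delta/\rho^2.$$

Put $Y_k=(v_{I_{k-1}}/v_{I_k})^{1/2}$. By reversibility, $Y_k$ and $1/Y_k$ have the same law. Since $\min\{y,2\}+\min\{1/y,2\}\ge2$ for $y>0$, we have $\mathbb E\min\{Y_k,2\}\ge1$. Let $N_k$ be the event that the first $k$ steps do not backtrack. For $k\le R$,

$$\mathbb E[Y_k1_{N_k}]\ge1-2\Pr(N_k^c)\ge1-2R\Delta/\rho^2.$$

Take the disjoint union of the trees of Lemma II.2 over all starting nodes. Let $f$ assign to each walk the square root of its probability. Then $\|f\|^2\le R+1$, and the adjacency quadratic form of this forest at $f$ equals $2\sqrt\rho\sum_{k=1}^R\mathbb E[Y_k1_{N_k}]$. Some tree therefore has at least the stated spectral radius, and Lemma II.2 applies. ∎

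**Theorem III.9** (Degree Threshold). *For every $\varepsilon\in(0,1)$ there are $m_0$ and $R$ such that the following hold for all $m\ge m_0$.*

1. *Let $\mathcal G$ be any connected graph with $\rho\le(4-\varepsilon)m^2$. There are rank-one constraints in $\mathbb R^m$ for which $\lambda$ is simple and one ball of radius $R$ holds all the influence. In particular, if $\Delta\le(4-\varepsilon)m^2$, all influence is held by a number of agents bounded independently of $n$.*
2. *Fix $D\ge(4+\varepsilon)m^2$. There is $\eta>0$ such that, a.a.s. on $\mathcal G_{n,D}$,*
$$\omega(T)\le5\,(|T|/n)^\eta$$
*simultaneously for all constraints in $\mathbb R^m$ of all ranks, all critical modes and all node sets $T$.*

*Proof.* *Part 1.* Choose $R$ and $c\in(0,1)$ with $2R/(R+1)>(1+c)\sqrt{4-\varepsilon}$. We claim that, for large $m$, some ball $B$ of radius $R$ satisfies

$$\rho(B)\ge(1+c)\frac{\rho}{m-1}. \tag{10}$$

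If $\sqrt\Delta\ge2\rho/(m-1)$, center the ball at a node of maximum degree. It contains a star of spectral radius $\sqrt\Delta$. Otherwise $\Delta/\rho^2<4/(m-1)^2$. Then (10) follows for large $m$ from Lemma III.8, because

$$\frac{\rho}{m-1}\le\frac m{m-1}\sqrt{4-\varepsilon}\,\sqrt\rho.$$

Partition $\mathcal V$ into $m-1$ classes by Lemma II.3. Give the agents in $B$ the constraint vector $e_m$, and give the remaining agents of class $a$ the vector $e_a$. Then $A'$ is the direct sum of $A_B$ and matrices of spectral radius at most $\rho/(m-1)$. Since $B$ is connected, (10) shows that $\lambda=\rho(B)$ is simple and that its eigenvector is supported on $B$.

*Part 2.* We have

$$D/m\ge\sqrt{4+\varepsilon}\,\sqrt D\ge2(1+\varepsilon/10)\sqrt D.$$

Choose $\delta$ small and then $m_0$ large, both depending only on $\varepsilon$. By (8), a.a.s. all constraints satisfy $\lambda\ge2(1+\varepsilon/20)\sqrt D$. Apply Lemmas II.1 and III.7 with $\sigma=2\sqrt D$ and $\beta=1+\varepsilon/20$, noting that $4\beta^2<5$. ∎

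**Remark III.1.** Part 1 does not depend on exact orthogonality. Changing each $P_i$ by at most $\tau$ in operator norm changes $A'$, extended by zero to $\mathbb R^{nm}$, by at most $2\tau\rho$. Evaluating the original quadratic form on a new critical mode gives

$$\rho(B)-4\tau\rho\le\rho(B)\,\omega(B)+\frac{\rho}{m-1}(1-\omega(B)).$$

By (10), $\omega(B)\ge1-4\tau m/c$, uniformly in $n$.

Finally, we compute how much influence a single agent can obtain across the transition. Put $\Psi(\kappa)=0$ for $\kappa\le1/2$ and $\Psi(\kappa)=1/2$ for $\kappa\ge1$. For $1/2<\kappa<1$, put

$$\Psi(\kappa)=\frac{\sin\phi\,\sin2\phi}{2\sum_{k=1}^K\sin k\phi\,\sin(k+1)\phi},\qquad\phi=\arccos\frac1{2\kappa},\quad K=\Big\lceil\frac\pi\phi\Big\rceil-2. \tag{11}$$

The function $\Psi$ is continuous: each new summand enters with value zero, and the limits at $\kappa=1/2$ and $\kappa=1$ are $0$ and $1/2$.

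**Theorem III.10** (Maximal Share on Random Regular Graphs). *Let $m=m(D)$ satisfy $m/\sqrt D\to\kappa\in(0,\infty)$. On $\mathcal G_{n,D}$, let $\omega_1^{\max}$ be the supremum of the share of agent 1 over all constraints in $\mathbb R^m$ and all critical modes. For every $\varepsilon>0$ and every sufficiently large fixed $D$, a.a.s.*

$$|\omega_1^{\max}-\Psi(\kappa)|\le\varepsilon.$$

*Proof.* Take an auxiliary $\kappa'\in(1/2,1)$, with $\phi$ and $K$ given by (11) for $\kappa'$. Put

$$\theta=1/\kappa'=2\cos\phi,\qquad s_k=\sin((k+1)\phi),\qquad F_k^*=s_ks_{k+1}.$$

Then $F_{-1}^*=0$, $F_k^*>0$ for $0\le k<K$, and $F_{k-1}^*+F_k^*=\theta s_k^2$. Let $T_k$ be the set of nodes at distance $k$ from node 1. A.a.s. $T_0\cup\dots\cup T_{K+1}$ induces a tree.

*Upper bound.* For $\kappa\ge1$, use Theorem III.4, since node 1 lies on no triangle. Otherwise choose $\kappa'>\kappa$. For large $D$, (8) gives $\lambda\ge\theta\sqrt D$ a.a.s. for all constraints. Given a critical mode $x$, define $F_{-1}=0$ and

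$$F_k=\lambda^{-1}\sum_{i\in T_k,\,j\in T_{k+1}}a_{ij}\,x_i^Tx_j.$$

This is the quadratic form of (5) at the indicator of $T_0\cup\dots\cup T_k$, so $F_k\ge0$. The zero row sums give $\omega(T_k)=F_{k-1}+F_k$ for $k\le K$. In particular, $\omega_1=F_0$.

Each node has at most $D$ children and at most one parent. Cauchy–Schwarz therefore gives $\lambda^2F_k^2\le D\,\omega(T_k)\,\omega(T_{k+1})$, so

$$\theta^2F_k^2\le(F_{k-1}+F_k)(F_k+F_{k+1}),\qquad0\le k<K.$$

The sequence $F^*$ satisfies this with equality. When $F_k>0$, the inequality reads

$$1+\frac{F_{k+1}}{F_k}\ge\frac{\theta^2}{1+F_{k-1}/F_k}.$$

We may assume $F_0>0$. Induction then gives $F_{k+1}/F_k\ge F_{k+1}^*/F_k^*>0$ for $0\le k\le K-2$. Therefore

$$1\ge\sum_{k=0}^K\omega(T_k)\ge2\sum_{k=0}^{K-1}F_k\ge\frac{2F_0}{F_0^*}\sum_{k=0}^{K-1}F_k^*=\frac{\omega_1}{\Psi(\kappa')}.$$

Taking $\kappa'$ close to $\max\{\kappa,1/2\}$ proves the upper bound.

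*Lower bound.* We may assume $\kappa>1/2$ and choose $\kappa'<\kappa$. Since $s_K>0\ge s_{K+1}$, there is $w\in(0,1]$ with

$$w^2=\theta s_K/s_{K-1}=1+s_{K+1}/s_{K-1}.$$

Give $T_0,\dots,T_{K-1}$ the constraint vector $e_1$, and give $T_K$ the vector $we_1+\sqrt{1-w^2}\,e_2$. Assign $e_3,\dots,e_m$ to the other agents according to Lemma II.3. Then $A'$ splits into a weighted tree and a part of spectral radius at most $D/(m-2)=(1/\kappa+o(1))\sqrt D$.

The Perron vector of the tree is constant on each level. In the basis of normalized level indicators, the tree's matrix divided by $\sqrt D$ converges, as $D\to\infty$, to that of a path with $K$ edges of weights $1,\dots,1,w$. This path has the positive eigenvector $(s_0,\dots,s_{K-1},s_K/w)$, with eigenvalue $\theta>1/\kappa$. So for large $D$ the tree carries the critical mode.

The squared norm of this eigenvector is $\frac2\theta\sum_{k=0}^{K-1}F_k^*$, and $s_0^2=F_0^*/\theta$. Hence $\omega_1\to\Psi(\kappa')$. Taking $\kappa'$ close to $\min\{\kappa,1\}$ completes the proof. ∎

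## IV. Examples

**Triangle.** By the Gram representation in Theorem III.4, $\mathcal K_1$ consists of the distributions whose square roots satisfy the triangle inequalities. Heron's formula identifies this set as the disk $\omega_1^2+\omega_2^2+\omega_3^2\le1/2$ in the simplex. Nonnegative weights reach only an inscribed triangle. The constraint vectors $(1,0)$ and $(\cos\psi,\pm\sin\psi)$, with $0\le\psi<\pi/3$, give a simple critical eigenvalue and $\omega_1=1/(1+2\cos^2\psi)$. This approaches the maximum $2/3$ as $\psi\to\pi/3$.

**Wheel.** The five-cycle has $\bar\vartheta=\sqrt5$ [9]. With five options, the hub of a wheel with five spokes therefore has maximal share $\sqrt5/(1+\sqrt5)\approx0.691$.

**Complete graph.** Theorem III.4 gives the maximal share $(n-1)/n$. With $m$ options, put $\xi=\sum_jx_j$. Then $(\lambda+1)x_i=P_i\xi$ and $\|\xi\|^2=\lambda+1$. By (2) and (7), $\omega_i\le1/(\lambda+1)\le m/n$. So at least $n-1$ options are needed to reach the maximum, while Theorem III.3 uses $\chi_a=n$.

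**Few options.** On a regular graph as in Lemma III.7, $A\succeq\frac{D+\sigma}n\mathbf 1\mathbf 1^T-\sigma I$. The matrix $(t_{ij}^2)$ is positive semidefinite, so (2) and (7) give $\lambda\ge(D+\sigma)/m-\sigma$. For a nonbipartite Ramanujan graph, where $\sigma=2\sqrt{D-1}$, this exceeds $\sigma$ once $D\ge4(2m-1)^2$. On such graphs, degree 36 keeps influence spread out under all constraints for two options, and degree 100 does so for three. For large $m$, this spectral argument loses a factor of four, which Lemma III.6 recovers on random graphs.

**The transition.** In the limit of Theorem III.10, a given agent's maximal share is $1/2$ at degree $m^2$, $1/4$ at degree $2m^2$, $1/12$ at degree $3m^2$, and $0$ from degree $4m^2$ onward.

## V. Conclusion

We characterized the influence distributions that projection constraints can produce when options are plentiful, and found the asymptotically least degree that protects a large group from concentrated influence when they are limited. A designer who knows only the number of options can therefore choose a network that keeps influence spread out, without learning any agent's constraint.

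These results concern the onset of a decision. The constraints in Theorem III.3 use weak alignments, so the range of attention in which the critical modes dominate may be narrow. Open problems include the largest spectral gap compatible with a prescribed influence distribution, the exact degree threshold for small $m$, and the distribution of influence far beyond the first bifurcation.

## References

[1] B. Golub and M. O. Jackson, "Naïve learning in social networks and the wisdom of crowds," *Amer. Econ. J.: Microeconomics*, vol. 2, 2010.

[2] A. Bizyaeva, A. Franci, and N. E. Leonard, "Nonlinear opinion dynamics with tunable sensitivity," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[3] N. E. Leonard, A. Bizyaeva, and A. Franci, "Fast and flexible multiagent decision-making," *Annu. Rev. Control Robot. Auton. Syst.*, vol. 7, 2024.

[4] Y. Xing, A. Bizyaeva, and K. H. Johansson, "Behavior of nonlinear opinion dynamics over large networks," arXiv:2609.14086, 2026.

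[5] V. Thota and A. Bizyaeva, "Constraint-induced redistribution of social influence in nonlinear opinion dynamics," arXiv:2604.05140, 2026.

[6] V. Nicosia, R. Criado, M. Romance, G. Russo, and V. Latora, "Controlling centrality in complex networks," *Sci. Rep.*, vol. 2, 2012.

[7] B. Papendieck and P. Recht, "On maximal entries in the principal eigenvector of graphs," *Linear Algebra Appl.*, vol. 310, 2000.

[8] W. Barrett and S. Pierce, "Null spaces of correlation matrices," *Linear Algebra Appl.*, vol. 368, 2003.

[9] L. Lovász, "On the Shannon capacity of a graph," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[10] N. Alon, I. Balla, L. Gishboliner, A. Mond, and F. Mousset, "The minrank of random graphs over arbitrary fields," arXiv:1809.01873, 2018.

[11] J. Banks, R. Kleinberg, and C. Moore, "The Lovász theta function for random regular graphs and community detection in the hard regime," arXiv:1705.01194, 2017.

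[12] O. V. Borodin, "On acyclic colorings of planar graphs," *Discrete Math.*, vol. 25, 1979.

[13] N. Alon, C. McDiarmid, and B. Reed, "Acyclic coloring of graphs," *Random Struct. Algorithms*, vol. 2, 1991.

[14] L. R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[15] N. C. Wormald, "Models of random regular graphs," in *Surveys in Combinatorics*, Cambridge Univ. Press, 1999.

[16] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Mem. Amer. Math. Soc.*, vol. 195, 2008.

[17] C. Bordenave, "A new proof of Friedman's second eigenvalue theorem and its extension to random lifts," *Ann. Sci. Éc. Norm. Supér.*, vol. 53, 2020.

[18] B. Mohar, "A strengthening and a multipartite generalization of the Alon–Boppana–Serre theorem," *Proc. Amer. Math. Soc.*, vol. 138, 2010.

[19] Z. Jiang, "On spectral radii of unraveled balls," arXiv:1710.06719, 2017.

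[20] K. Berman, H. Halpern, V. Kaftal, and G. Weiss, "Matrix norm inequalities and the relative Dixmier property," *Integral Equations Operator Theory*, vol. 11, 1988.

[21] M. X. Goemans and D. P. Williamson, "Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming," *J. ACM*, vol. 42, 1995.

[22] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," in *Proc. ACM-SIAM SODA*, 2016.

[23] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
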